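# Hindsight Weighted Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted Union Bound (UB) splits a failure probability $\delta$ among confidence bounds for the risks $R_1,\dots,R_m$ of $m$ hypotheses. The split has to be fixed in advance, although it may depend on the unknown risks, as in the Distribution-Dependent Weighted UB (DDWUB) of Oneto and Ridella. We ask whether it may instead be chosen after seeing the data, so as to make the final bound as small as possible. We prove that it may, with no correction, whenever the quantity being bounded is a quasi-convex function of the risks and the individual bounds are convex in their level. This holds for every sample size and under arbitrary dependence. For monotone targets, the resulting Hindsight Weighted UB (HWUB) is at least as tight as every continuous DDWUB on every sample. For two risks it is tight up to one error count. We also find the exact inverse temperature up to which hindsight remains free for the soft minimum of the risks. Finally, we show that any data-dependent weights give valid simultaneous upper bounds, provided that these bounds are monotone in the empirical errors.

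**Keywords:** union bound; data-dependent weights; distribution-dependent weights; KKM lemma; statistical learning theory

## 1. Introduction

Many guarantees in statistical learning theory are assembled from several confidence statements, each of which receives a share of the allowed failure probability. The best shares depend on the sample, but the usual proof requires them to be chosen first, so they are commonly taken to be equal. This paper studies when that requirement can be dropped.

Consider classifiers $h_i$, $i\in\mathcal I=\{1,\dots,m\}$, with true risks $R=(R_1,\dots,R_m)$ and empirical errors $\hat R=(\hat R_1,\dots,\hat R_m)$ on $n$ independent examples. Each $n\hat R_i$ is binomial with parameters $n$ and $R_i$, so $\hat R_i\in\mathcal G=\{0,1/n,\dots,1\}$. Nothing is assumed about the joint law of $\hat R$. Inequalities between vectors are coordinatewise, and $\delta\in(0,1/4]$ throughout.

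Let $\mathtt L,\mathtt U:\mathcal G\times(0,\delta]\to\mathbb R$ be bounds for a single hypothesis such that:

- **(A1)** $\mathbb P\{R_i<\mathtt L(\hat R_i,a)\}\le a$ and $\mathbb P\{R_i>\mathtt U(\hat R_i,a)\}\le a$;
- **(A2)** both are nondecreasing in the first argument, and $\mathtt L(x,a)\le x\le\mathtt U(x,a)$.

By *weights* we mean positive numbers whose total is at most one. Weights $(q_i,p_i)_{i\in\mathcal I}$ define the box
$$\mathcal B(q,p)=\prod_{i\in\mathcal I}\big[\mathtt L(\hat R_i,\delta q_i),\ \mathtt U(\hat R_i,\delta p_i)\big].$$

**Theorem 1** (Weighted UB and DDWUB [1]). *If the weights are constants, or functions $q=f^q(R)$ and $p=f^p(R)$ of the true risks, then $\mathbb P\{R\in\mathcal B(q,p)\}\ge1-\delta$.*

The box is often just a step toward bounding one number $F(R)$, which we call the *target*. It is then tempting to try all the weights and to report the smallest value of $\sup_{\mathcal B(q,p)}F$. In general this is wrong. For $F(r)=\min_i r_i$ it reports the uncorrected bound of the empirical minimizer, whose failure probability can be close to $m\delta$.

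Our main result is that convexity removes this effect completely. We need one more condition, which is verified for the classical bounds in Section 2:

- **(A3)** $\mathtt U(x,\cdot)$ is convex and $\mathtt L(x,\cdot)$ is concave.

A function $F$ with values in $(-\infty,\infty]$ is *quasi-convex* if all the sets $\{F<t\}$ are convex.

**Theorem 2** (HWUB). *Assume (A1)–(A3). Let $F$ be a quasi-convex function, fixed in advance, on a convex set containing $R$ and all the boxes. Then*
$$\mathbb P\Big\{F(R)\le\inf_{(q,p)}\ \sup_{r\in\mathcal B(q,p)}F(r)\Big\}\ge1-\delta .$$

Such targets include the risk of a fixed randomized classifier, the difference or ratio of two risks, the excess risk $R_1-\min_jR_j$, and the spread $\max_iR_i-\min_iR_i$.

The theorem does not say that the selected box contains $R$. Its proof shows that there is one distribution-dependent weighting whose good event makes the conclusions of *all* the weightings true at once. That weighting never has to be computed.

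Several lines of work are related to ours.

The first concerns weights that depend on the unknown parameter. Besides [1], they appear in the informative simultaneous intervals of Brannath and coauthors [2–4], and in the zoom correction of Zrnic and Fithian [5]; see [6] for recent progress on the selected winner. In [1–5] a particular weighting is designed and then inverted. We start from a data-dependent rule and prove that a suitable weighting exists.

The second concerns data-dependent weights in multiple testing [7]. The methods known to us secure validity through independence, obtained by sample splitting [8], by cross-weighting [9], or from statistics independent of the $p$-values [10]. McCloskey [11] minimizes over several Bonferroni splits and then applies a size correction. We know of no earlier general result that allows the split to be optimized on the same data without a correction.

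The third concerns quantiles of sums of dependent variables. For a sum, HWUB has the form of the bound of Makarov [12] and Rüschendorf [13], evaluated at confidence distributions. Their results concern fixed laws, and they do not give coverage when the laws are built from the data. We borrow their antithetic coupling for our negative results.

Finally, our existence proofs rest on Fan's form of the KKM lemma [14], used as in his minimax inequality [15].

Section 2 treats monotone targets and compares HWUB with DDWUB. Section 3 gives the general principle and shows why quasi-convexity is needed. Section 4 determines how much nonconvexity the Hoeffding and Gaussian bounds tolerate. Section 5 deals with simultaneous bounds, and Section 6 concludes. Appendices A–C contain the known results, the proofs, and the technicalities.

## 2. Hindsight Weighted Union Bound: Simplified Setting

In this section $F:[0,1]^m\to\mathbb R$ is continuous and nondecreasing, so only upper bounds matter. We proceed in three steps:

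- Lemma 1 verifies the assumptions, and Corollary 1 states the resulting bound;
- Theorem 3 compares it with every continuous DDWUB;
- Theorem 4 shows that it is tight for two risks.

We use the Clopper–Pearson bound [16] with one value rounded up. Let $B(k;r)=\mathbb P\{\mathrm{Bin}(n,r)\le k\}$ and set
$$\mathtt U(k/n,a)=\begin{cases}\text{the solution } r \text{ of } B(k;r)=a, & k\le n-2,\\ 1-a/n, & k=n-1,\\ 1,& k=n,\end{cases}\qquad \mathtt L(x,a)=1-\mathtt U(1-x,a).\tag{1}$$
The original value for $k=n-1$ is $(1-a)^{1/n}$, which is slightly concave in $a$. Our change increases it by at most $a^2/n$.

**Lemma 1.** *The bounds (1) satisfy (A1)–(A3). So do the untruncated Hoeffding bounds $x\pm\sqrt{\ln(1/a)/(2n)}$.*

All proofs are given in Appendix B. For $x\in\mathcal G^m$ define
$$V(x)=\inf_p F\big(\mathtt U(x_1,\delta p_1),\dots,\mathtt U(x_m,\delta p_m)\big).$$
When $F$ is convex, computing $V$ is a convex program. Theorem 2 gives the following.

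**Corollary 1.** *If $F$ is quasi-convex, then $\mathbb P\{F(R)\le V(\hat R)\}\ge1-\delta$.*

A DDWUB bounds the same target by maximizing over all risk vectors that are compatible with the data:
$$D_f(x)=\sup\big\{F(r):\ r\in[0,1]^m,\ \ \mathtt L(x_i,\delta f_i^q(r))\le r_i\le\mathtt U(x_i,\delta f_i^p(r))\ \ \forall i\in\mathcal I\big\}.$$
One might expect the choice of $f$ to involve a trade-off between samples. For quasi-convex targets, a single valid bound matches all the continuous choices at once.

**Theorem 3.** *If $f^q$ and $f^p$ are continuous, then $V(x)\le D_f(x)$ for every $x\in\mathcal G^m$.*

This covers all constant weights. It also covers the exponential weights $p_i\propto e^{-\gamma\max[\theta,R_i]}$ of [1], for any $\gamma$ and any $\theta$ that is continuous in $R$. Continuity cannot be dropped: for $F=\max$, putting all the weight on the truly worst hypothesis gives $\max_i\mathtt U(\hat R_i,\delta)$, which can be smaller than $V(\hat R)$.

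For two risks we can also compare with methods that are not union bounds. Let $V^-(x)=V(x_1-1/n,\,x_2-1/n)$, with the convention $\mathtt U(-1/n,\cdot)=0$.

**Theorem 4.** *Let $m=2$. For every $R$ with $R_1^n,R_2^n\le1/2$, there is a joint law of $\hat R$, with the prescribed binomial marginals, under which*
$$\mathbb P\{V^-(\hat R)\le F(R)\}>\delta .$$

Hence no bound that relies only on the marginal laws can be strictly smaller than $V^-$ on all samples. It would fail at every one of these values of $R$.

**Example 1.** Let $F(r)=\sum_ir_i$, let $\hat R_j=1/2$, and let all the other empirical errors be zero. Write $z_a$ for the upper $a$-quantile of the standard normal law. Since $\mathtt U(0,a)\le\ln(1/a)/n$, the central limit theorem gives, for fixed $m$,
$$V(\hat R)=\frac12+\frac{z_\delta+o(1)}{2\sqrt n}.$$
Constant weights have $p_j\le1/m$ for some $j$, and on the corresponding sample they pay at least $z_{\delta/m}$ in place of $z_\delta$. For $\delta=0.05$ the ratio is about $1.19$ when $m=2$ and $2$ when $m=100$. It grows as $\sqrt{\ln m}$.

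## 3. Hindsight Weighted Union Bound: General Setting

The mechanism behind Theorem 2 does not depend on binomial laws. Let $\mathcal S\subset\mathbb R$ be compact, and let $Z$ be any random vector in $\mathcal S^m$. Define
$$\mathcal A=\Big\{\alpha\in[0,\delta]^m:\sum_i\alpha_i\le\delta\Big\},\qquad Q_i(a)=\inf\{t\in\mathcal S:\mathbb P\{Z_i\le t\}>a\}.$$
Let $\mathcal A^+$ be the set of strictly positive vectors of $\mathcal A$, and write $Q(\alpha)=(Q_i(\alpha_i))_{i\in\mathcal I}$. Since $\mathbb P\{Z_i<Q_i(a)\}\le a$, the UB reads
$$\mathbb P\{Z\ge Q(\alpha)\}\ge1-\delta\qquad\forall\alpha\in\mathcal A.\tag{2}$$
Thus $Q(\alpha)$ is the most misleading sample that the split $\alpha$ tolerates.

We call $A\subseteq\mathcal S^m$ an *upper set* if $z\in A$ and $z\le z'\in\mathcal S^m$ imply $z'\in A$.

**Lemma 2.** *Let $\emptyset\ne E\subseteq\mathcal A$, and let $A_e$, $e\in E$, be closed upper sets. Suppose that*
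$$Q(\alpha)\in A_{e_1}\cup\dots\cup A_{e_k}$$
*whenever $\alpha$ is a convex combination of $e_1,\dots,e_k\in E$. Then there is $\alpha^*\in\mathcal A$ with $Q(\alpha^*)\in\bigcap_{e\in E}A_e$, and*
$$\mathbb P\Big\{Z\in\bigcap_{e\in E}A_e\Big\}\ge1-\delta .$$

**Theorem 5.** *Let $\vartheta\in\mathbb R$, and let $G:\mathcal S^m\times\mathcal A^+\to\mathbb R$ satisfy:*

1. *$G(\cdot,\alpha)$ is nondecreasing and upper semicontinuous for every $\alpha$;*
2. *$G(z,\cdot)$ is quasi-convex for every $z$;*
3. *$G(Q(\alpha),\alpha)\ge\vartheta$ for every $\alpha$.*

*Then $\mathbb P\{\vartheta\le\inf_{\alpha\in\mathcal A^+}G(Z,\alpha)\}\ge1-\delta$.*

The third condition says that, for each fixed split, the UB proves $\vartheta\le G(Z,\alpha)$.

The idea of the proof is that of an equilibrium. Given a split $\alpha$, show the sample $Q(\alpha)$ to an analyst, who replies with the best split for that sample. At $\alpha^*$ the analyst cannot push the bound below $\vartheta$. By monotonicity, the same is true on every sample $Z\ge Q(\alpha^*)$. In the setting of Theorem 2, $\alpha^*$ depends on the distribution only through $R$, so $\alpha^*/\delta$ is a distribution-dependent weighting, possibly with zero entries.

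### 3.1. From Theory to Practice

Theorem 5 applies to proofs that chain several concentration inequalities. As an illustration, let $\hat R$ and $\hat\sigma^2$ be the mean and the unbiased sample variance of $n\ge2$ i.i.d. losses in $[0,1]$ with mean $R$.

**Corollary 2.** *Write $\ell_i=\ln(1/\alpha_i)$. With probability at least $1-\delta$,*
$$R\le\hat R+\inf_{\substack{\alpha_1,\alpha_2>0\\ \alpha_1+\alpha_2\le\delta}}\left[\hat\sigma\sqrt{\frac{2\ell_1}{n}}+2\sqrt{\frac{\ell_1\ell_2}{n(n-1)}}+\frac{\ell_1}{3n}\right].$$

The equal split yields the empirical Bernstein bound of Maurer and Pontil [17]. The corollary allows the split to be tuned to the observed $\hat\sigma$.

### 3.2. Observation

For two terms, quasi-convexity is exactly the condition on a monotone target that makes hindsight free for all bounds that are convex in their level.

**Theorem 6.** *Let $F:\mathbb R^2\to\mathbb R$ be continuous and nondecreasing, but not quasi-convex. Then there are $R\in\mathbb R^2$, bounded unbiased estimates $\hat R_i$, and exact upper confidence bounds $\mathtt U_i(x,a)$, increasing in $x$ and affine in $a$, such that*
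$$\mathbb P\Big\{\inf_{\alpha\in\mathcal A^+}F\big(\mathtt U_1(\hat R_1,\alpha_1),\mathtt U_2(\hat R_2,\alpha_2)\big)<F(R)\Big\}>\delta .$$

## 4. Nonconvex Targets: The Critical Value of $\gamma$

The bounds in Theorem 6 are affine in the level. The usual bounds are strictly convex, and this leaves room for nonconvex targets. We now measure this room exactly.

Let the $\hat R_i$ be real estimates such that
$$\mathbb P\{R_i>\hat R_i+u(a)\}\le a\qquad\forall a\in(0,1),\tag{3}$$
where either $u(a)=\sqrt{\ln(1/a)/(2n)}$ (Hoeffding case) or $u(a)=\sigma z_a$ (Gaussian case).

For $\gamma>0$, call a continuous nondecreasing $F:\mathbb R^m\to\mathbb R$ *$\gamma$-convex* if it is quasi-convex in the variables $y_i=e^{-\gamma r_i}$. The basic example is the soft minimum
$$F_\gamma(r)=-\frac1\gamma\ln\sum_{i\in\mathcal I}\pi_ie^{-\gamma r_i},$$
where $\pi$ is a probability vector. This function is concave. It interpolates between an average, for which hindsight is free, and a minimum, for which it is not.

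**Theorem 7.** *Let $m\ge2$, and define*
$$\gamma^*=\sqrt{2n}\left(2\sqrt{\ln(2/\delta)}-\frac1{\sqrt{\ln(2/\delta)}}\right)\ \text{ (Hoeffding)},\qquad\gamma^*=\frac{z_{\delta/2}}\sigma\ \text{ (Gaussian)}.$$

*(a) If $\gamma\le\gamma^*$, then for every $\gamma$-convex $F$ and all estimates satisfying (3),*
$$\mathbb P\Big\{F(R)\le\inf_{\alpha\in\mathcal A^+}F\big(\hat R_1+u(\alpha_1),\dots,\hat R_m+u(\alpha_m)\big)\Big\}\ge1-\delta .$$

*(b) If $\gamma>\gamma^*$, this fails for $F_\gamma$ with $\pi=(\frac12,\frac12,0,\dots,0)$ and some estimates satisfying (3) with equality.*

The threshold does not depend on $m$. For $\delta=0.05$, the Hoeffding case gives $\gamma^*\approx4.70\sqrt n$.

A nondecreasing $C^2$ function is $\gamma$-convex whenever $\nabla^2F+\gamma\,\mathrm{diag}(\nabla F)\succeq0$, because this matrix is congruent to its Hessian in $y$. Therefore hindsight is free for *every* target with $\partial_iF\ge c>0$ and $\nabla^2F\succeq-CI$, as soon as $n$ is large enough that $\gamma^*\ge C/c$.

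Here the hidden weighting is explicit. For $F_\gamma$ in the Hoeffding case it is given by
$$\alpha_i^*\sqrt{\ln(1/\alpha_i^*)}\ \propto\ \pi_ie^{-\gamma R_i}.$$
Up to the logarithmic factor, these are the exponential weights that Oneto and Ridella [1] adapted from Catoni [18], with $\theta=0$.

## 5. What About All the Hypotheses at Once?

So far the conclusion has concerned a single number. Lemma 2 also gives a condition under which all the upper bounds survive data-dependent weights.

Let $\hat p$ be *any* rule that assigns weights $\hat p_1(x),\dots,\hat p_m(x)$ to each $x\in\mathcal G^m$. Define the monotone envelope of its bounds by
$$\bar{\mathtt U}_i(x)=\max_{y\in\mathcal G^m,\ y\le x}\mathtt U\big(y_i,\delta\hat p_i(y)\big).$$

**Theorem 8.** *(a) Under (A1) and (A2), for every rule $\hat p$,*
$$\mathbb P\{R_i\le\bar{\mathtt U}_i(\hat R)\ \ \forall i\in\mathcal I\}\ge1-\delta .$$
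*In particular, if each $\mathtt U(x_i,\delta\hat p_i(x))$ is nondecreasing in all the coordinates of $x$, then the weights $\hat p(\hat R)$ may be used as if they were constants.*

*(b) Take the bounds (1) and a continuous weighting $f$. There is a rule $\hat p$ such that, for all $i$ and $x$,*
$$\bar{\mathtt U}_i(x)\le D_i(x):=\sup\{r_i:\ r\in[0,1]^m,\ r_j\le\mathtt U(x_j,\delta f_j(r))\ \ \forall j\in\mathcal I\}.$$

So the rules of part (a) recover everything that a continuous one-sided DDWUB can prove. The bounds obtained from parameter-dependent weights in [3] were shown there to be monotone. Part (a) goes in the opposite direction: monotonicity alone implies validity.

**Example 2.** Suppose we want the same margin for all the hypotheses. Let
$$T(t,\epsilon)=\max_{s\in\mathcal G,\ s\le t,\ s<1}B\big(ns;\min[1,s+\epsilon]\big),$$
and let $\hat\epsilon(x)$ be the least $\epsilon\ge0$ with $\sum_iT(x_i,\epsilon)\le\delta$. With the levels $\delta\hat p_i(x)=T(x_i,\hat\epsilon(x))$, the original Clopper–Pearson bounds are at most $x_i+\hat\epsilon(x)$, which is nondecreasing in $x$. Hence $\max_i(R_i-\hat R_i)\le\hat\epsilon(\hat R)$ with probability at least $1-\delta$. This margin adapts to small empirical errors, and no confidence is spent on estimating variances.

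## 6. Conclusions and Discussion

We have shown that the weights of a union bound can often be chosen after the data at no cost. For a single target it suffices that the target be quasi-convex, or $\gamma$-convex up to an explicit and sharp threshold. For simultaneous upper bounds it suffices that they be monotone. In each case, distribution-dependent weights justify the procedure without appearing in it.

The results have three limitations.

First, Theorems 4, 6 and 7(b) are sharp relative to marginal information, which is all that a union bound uses. The laws constructed there need not come from classifiers evaluated on one i.i.d. sample.

Second, for $m\ge3$ we claim optimality only with respect to continuous DDWUBs. Dual bounds for dependent sums [19], or methods that use the joint law, can be tighter.

Third, we do not improve the bound of [1] for the empirical minimizer $i^*$, whose risk is not a fixed target. Theorem 8 cannot favor this hypothesis either. A symmetric rule gives weight at most $1/m$ to each hypothesis at $y=(\hat R_{i^*},\dots,\hat R_{i^*})\le\hat R$, so the bounds (1) give $\bar{\mathtt U}_{i^*}(\hat R)\ge\mathtt U(\hat R_{i^*},\delta/m)$.

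It remains open to find the critical $\gamma$ for the Clopper–Pearson bound, and to extend the characterization of Theorem 6 to $m\ge3$.

## Appendix A. Known Results

**Theorem A1** (Fan [14]). *Let $\emptyset\ne E\subseteq\mathbb R^m$, and let $C_e\subset\mathbb R^m$, $e\in E$, be compact. If the convex hull of every finite set $\{e_1,\dots,e_k\}\subseteq E$ lies in $\bigcup_jC_{e_j}$, then $\bigcap_{e\in E}C_e\ne\emptyset$.*

**Theorem A2** (Greenberg and Mohri [20]). *If $Y\sim\mathrm{Bin}(n,r)$ and $r>1/n$, then $\mathbb P\{Y\ge\mathbb EY\}>1/4$.*

**Theorem A3** ([21] and [17, Theorems 3 and 10]). *For $n$ i.i.d. variables in $[0,1]$ with mean $R$ and variance $\sigma^2$, and for $\ell=\ln(1/a)$, each of the following holds with probability at least $1-a$ (the last one for $n\ge2$):*
$$R\le\hat R+\sqrt{\frac{\ell}{2n}},\qquad R\le\hat R+\sigma\sqrt{\frac{2\ell}n}+\frac\ell{3n},\qquad\sigma\le\hat\sigma+\sqrt{\frac{2\ell}{n-1}}.$$

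**Theorem A4** (Hadamard; see [22]). *A proper $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose derivative is everywhere invertible is a bijection.*

## Appendix B. Proofs

We begin with the general results, since the others depend on them.

**Proof** (Lemma 2). Let $C_e=\{\alpha\in\mathcal A:Q(\alpha)\in A_e\}$. We show that $C_e$ is closed.

Each $Q_i$ is nondecreasing and right-continuous, hence upper semicontinuous. Suppose that $\alpha^k\in C_e$ and $\alpha^k\to\alpha$. Along a subsequence $Q(\alpha^k)$ converges to some $z\in A_e$, and upper semicontinuity gives $z\le Q(\alpha)$. Since $A_e$ is an upper set, $\alpha\in C_e$.

The sets $C_e$ are therefore compact, and by assumption they satisfy the covering condition of Theorem A1. Take $\alpha^*\in\bigcap_eC_e$. On the event $Z\ge Q(\alpha^*)$ we have $Z\in A_e$ for every $e$, and (2) completes the proof. □

**Proof** (Theorem 5). Take $E=\mathcal A^+$ and $A_e=\{z:G(z,e)\ge\vartheta\}$. These are closed upper sets by the first condition.

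Let $\alpha$ be a convex combination of $e_1,\dots,e_k\in E$. If $G(Q(\alpha),e_j)<\vartheta$ for every $j$, then the second condition gives $G(Q(\alpha),\alpha)<\vartheta$, which contradicts the third. So Lemma 2 applies. □

When $Z=\hat R$ and $\mathcal S=\mathcal G$, we will use the inequality
$$\mathtt U(Q_i(a),a)\ge R_i\qquad\forall a\in(0,\delta].\tag{4}$$
To see it, note that $\mathbb P\{\hat R_i\le Q_i(a)\}>a$ because $\mathcal G$ is finite. If (4) were false, (A2) would give $\mathbb P\{\mathtt U(\hat R_i,a)<R_i\}>a$, against (A1).

**Proof** (Theorem 2). The set $K=\{F<F(R)\}$ is convex and does not contain $R$.

We claim that $K$ misses one of the $2^m$ closed orthants with apex $R$. Suppose that it meets all of them. Pair the orthants that differ only in the last sign. For each pair, a convex combination of the two corresponding points of $K$ has last coordinate $R_m$ and respects the first $m-1$ signs. Repeating this for the other coordinates gives $R\in K$, a contradiction.

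For each coordinate in which the missed orthant points downward, replace $r_i$, $\hat R_i$, $\mathtt U$ and $p_i$ by $1-r_i$, $1-\hat R_i$, $1-\mathtt L(1-\cdot,\cdot)$ and $q_i$. The upper bounds may now depend on $i$, but they still satisfy (A1)–(A3). We may thus assume that no point of $K$ is $\ge R$. Then $K^\downarrow=K-[0,\infty)^m$ is convex, is closed under decreasing coordinates, and does not contain $R$.

Write $\mathtt U(z,\alpha)=(\mathtt U(z_i,\alpha_i))_{i\in\mathcal I}$, and set
$$G(z,\alpha)=\mathbb 1\{\mathtt U(z,\alpha)\notin K^\downarrow\},\qquad\vartheta=1 .$$
We check the three conditions of Theorem 5.

1. By (A2), $G$ is nondecreasing in $z$. Semicontinuity is automatic on a finite set.
2. By (A3), $\mathtt U(z,t\alpha+(1-t)\alpha')\le t\,\mathtt U(z,\alpha)+(1-t)\,\mathtt U(z,\alpha')$ for $t\in[0,1]$. Hence $\{\alpha:G(z,\alpha)=0\}$ is convex.
3. By (4), $\mathtt U(Q(\alpha),\alpha)\ge R$, so $G(Q(\alpha),\alpha)=1$.

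Consequently, with probability at least $1-\delta$, the corner $\mathtt U(\hat R,\delta p)$ of every box lies outside $K$. The value of $F$ at that corner is then at least $F(R)$. □

**Proof** (Lemma 1). By symmetry it suffices to consider $\mathtt U$. The Clopper–Pearson bound is valid and nondecreasing in $k$. Both properties are preserved in (1), because $(1-a)^{1/n}\le1-a/n\le1$. The remaining claims are clear for $k\ge n-1$.

Let $k\le n-2$. The function
$$-\partial_rB(k;r)=n\binom{n-1}kr^k(1-r)^{n-1-k}$$
decreases on $[k/(n-1),1]$. So $B(k;\cdot)$ is convex and decreasing on this interval, and its inverse is convex on $(0,B(k;k/(n-1))]$.

Put $j=n-1-k\ge1$ and $Y\sim\mathrm{Bin}(n,j/(n-1))$. Then $\mathbb EY\in(j,j+1]$, and Theorem A2 gives
$$B\big(k;k/(n-1)\big)=\mathbb P\{Y\ge j+1\}=\mathbb P\{Y\ge\mathbb EY\}>1/4 .$$
This proves convexity on $(0,\delta]$, and it also shows that $\mathtt U(k/n,a)\ge k/(n-1)\ge k/n$.

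For Hoeffding's bound only (A3) needs proof. With $\ell=\ln(1/a)$,
$$\frac{d^2}{da^2}\ln\ell=\frac{\ell-1}{a^2\ell^2}>0\qquad\text{for }a\le1/4,\tag{5}$$
so $\sqrt\ell=\exp(\frac12\ln\ell)$ is convex. □

**Proof** (Theorem 3). The map $r\mapsto(\mathtt U(x_i,\delta f_i^p(r)))_{i\in\mathcal I}$ sends $[0,1]^m$ continuously into itself. By Brouwer's theorem it has a fixed point $r$. Since $r_i\ge x_i\ge\mathtt L(x_i,\delta f^q_i(r))$, this point is feasible in the definition of $D_f(x)$. Therefore
$$D_f(x)\ge F(r)=F\big(\mathtt U(x,\delta f^p(r))\big)\ge V(x).\qquad\square$$

**Proof** (Theorem 4). Let $a_i(w)=\mathbb P\{\hat R_i<Q_i(w)\}\le w$. These functions take finitely many values. So there is $\eta\in(0,1/4)$ such that $a_1(w_1)+a_2(w_2)\le\delta$ on the set $O=\{w:w_1+w_2<\delta+\eta\}$.

Fix $w\in O$ and let $k_i=nQ_i(w_i)$. We have $k_i\le n-1$, because $B(n-1;R_i)\ge1/2>w_i$. If $k_i\ge1$, then $a_i(w_i)=B(k_i-1;R_i)$, and so $\mathtt U((k_i-1)/n,a_i(w_i))=R_i$. If $k_i=0$, the corresponding bound is $0$ at every level.

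By monotonicity and continuity of $F$, it follows that $V^-(Q_1(w_1),Q_2(w_2))\le F(R)$. Now take $\hat R_i=Q_i(W_i)$, with $W$ given by Proposition A1. □

**Proof** (Corollary 2). Apply Theorem 5 with $\mathcal S=[0,1]$, $Z=(\hat R,\hat\sigma)$, $\vartheta=R$, and
$$G(z,\alpha)=z_1+\Big(z_2+\sqrt{\tfrac{2\ell_2}{n-1}}\Big)\sqrt{\tfrac{2\ell_1}n}+\tfrac{\ell_1}{3n}.$$
The first condition is clear. By (5), the functions $\sqrt{\ell_1}$, $\sqrt{\ell_1\ell_2}$ and $\ell_1$ are exponentials of convex functions of $\alpha$, which gives the second. Finally, $\mathbb P\{Z_i<t\}\le a$ implies $Q_i(a)\ge t$, so the third follows from the last two inequalities of Theorem A3. □

**Proof** (Theorem 6). Some closed sublevel set of $F$ is not convex, and hence is not midpoint convex. So there are $R$ and $v$ with $F(R+v)<F(R)$ and $F(R-v)<F(R)$. Monotonicity forces $v_1v_2<0$.

Let $s_i=2|v_i|/\delta$. For $W_i$ uniform on $[0,1]$, set
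$$\hat R_i=R_i+s_i\big(W_i-\tfrac12\big),\qquad\mathtt U_i(x,a)=x+s_i\big(\tfrac12-a\big).$$
Then $\mathtt U_i(\hat R_i,a)=R_i+s_i(W_i-a)$, so these bounds are exact.

The set $O$ of values of $W$ for which hindsight fails is open. If $w_1+w_2=\delta$ and $w_1\ge\delta/2$, the split $(w_1-\delta/2,\,w_2+\delta/2)$ gives the point $R+(|v_1|,-|v_2|)$, which is one of $R\pm v$. By continuity, $w\in O$ even if this split has a zero entry. The case $w_2\ge\delta/2$ is symmetric, and Proposition A1 applies. □

**Proof** (Theorem 7). Let $g=-1/u'$ and $\psi=e^{-\gamma u}$, with $\psi(0)=0$. Let $\phi=-\ln\psi'$. Then
$$\psi'=\frac{\gamma\psi}g,\qquad\phi'=\frac{g'-\gamma}g .\tag{6}$$
By Proposition A2, $g$ increases strictly from $0$ on $(0,\delta]$, and $\gamma^*=g'(\delta/2)$.

*(a)* In the variables $y$, the set $\{F<F(R)\}$ is open, convex, and closed under increasing coordinates. If it is empty there is nothing to prove. Otherwise, separating it from the point $y(R)$ gives a nonzero $\pi\ge0$ such that
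$$F(r)<F(R)\ \Longrightarrow\ \sum_i\pi_ie^{-\gamma r_i}>\sum_ic_i,\qquad\text{where } c_i=\pi_ie^{-\gamma R_i}.\tag{7}$$
Discard the indices with $\pi_i=0$, and let $k$ indices remain. If $k=1$, the claim follows from (3) with $a=\delta$.

Let $k\ge2$. By the intermediate value theorem there are $\lambda>0$ and $\alpha^*>0$ with $\sum_i\alpha_i^*=\delta$ and $g(\alpha_i^*)=\lambda c_i$. We claim that
$$J(\alpha):=\sum_ic_i\frac{\psi(\alpha_i)}{\psi(\alpha_i^*)}\le\sum_ic_i\qquad\forall\alpha\in\mathcal A.\tag{8}$$

Suppose first that $\gamma<\gamma^*$. A maximizer of $J$ satisfies $\sum_i\alpha_i=\delta$, because $\psi$ is increasing. It has positive entries, because $\psi'(0+)=\infty$ by Proposition A3. Hence all the partial derivatives of $J$ are equal at the maximizer. They are also equal at $\alpha^*$, where (6) gives $\partial_iJ=\gamma/\lambda$.

Equality of the partial derivatives determines the differences $\phi(\alpha_i)-\phi(\alpha_k)$. By Proposition A3 the maximizer is therefore $\alpha^*$, which proves (8). For $\gamma=\gamma^*$, keep $c$ and $\alpha^*$ fixed and let $\gamma\uparrow\gamma^*$ in (8).

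With probability at least $1-\delta$, we have $\hat R_i\ge R_i-u(\alpha_i^*)$ for all the remaining indices. On this event, for every $\alpha\in\mathcal A^+$,
$$\sum_i\pi_ie^{-\gamma(\hat R_i+u(\alpha_i))}\le J(\alpha)\le\sum_ic_i .$$
Together with (7), this proves (a).

*(b)* Let $R_1=R_2$ and $\hat R_i=R_i-u(W_i)$, with each $W_i$ uniform. With the convention $1/0=\infty$, hindsight fails when $(W_1,W_2)$ lies in the relatively open set
$$O=\Big\{w\in[0,1)^2:\ \frac{\psi(\alpha_1)}{\psi(w_1)}+\frac{\psi(\alpha_2)}{\psi(w_2)}>2\ \text{ for some }\alpha_1,\alpha_2>0,\ \alpha_1+\alpha_2\le\delta\Big\}.$$
The strict inequality leaves room to give positive levels to the other hypotheses.

Suppose that $w_1+w_2=\delta$ and $w\notin O$. Then $w_1,w_2>0$, and $\alpha=w$ maximizes the displayed sum. By (6) this requires $g(w_1)=g(w_2)$, so $w_1=w_2=\delta/2$.

However, $\gamma>g'(\delta/2)$ gives $\psi''(\delta/2)>0$. The point $\alpha=w$ is then a strict local minimum along the segment $\alpha_1+\alpha_2=\delta$, a contradiction. So $O$ contains the whole segment, and Proposition A1 applies. □

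**Proof** (Theorem 8). *(a)* Let $E$ consist of the $m$ nonzero vertices of $\mathcal A$. To the $i$-th vertex assign the upper set $A_i=\{x:\bar{\mathtt U}_i(x)\ge R_i\}$.

Let $\alpha$ be a convex combination of the vertices indexed by $\mathcal J\subseteq\mathcal I$, and put $x=Q(\alpha)$. Since
$$\sum_{i\in\mathcal J}\alpha_i=\delta\ge\sum_{i\in\mathcal J}\delta\hat p_i(x),$$
some $i\in\mathcal J$ satisfies $a:=\delta\hat p_i(x)\le\alpha_i$. By (A2) and (4),
$$\bar{\mathtt U}_i(x)\ge\mathtt U(Q_i(\alpha_i),a)\ge\mathtt U(Q_i(a),a)\ge R_i .$$
Thus $Q(\alpha)\in A_i$, and Lemma 2 applies.

*(b)* For each $y\in\mathcal G^m$, Brouwer's theorem gives a point $r(y)=\mathtt U(y,\delta f(r(y)))$. Set $\hat p(y)=f(r(y))$. By (A2), $D_i$ is nondecreasing. So for $y\le x$,
$$\mathtt U(y_i,\delta\hat p_i(y))=r_i(y)\le D_i(y)\le D_i(x).\qquad\square$$

## Appendix C. Technicalities

**Proposition A1.** *Let $O$ be a relatively open subset of $[0,1)^2$ that contains the closed segment $\{w\ge0:w_1+w_2=\delta\}$. There are uniform variables $W_1,W_2$ with $\mathbb P\{(W_1,W_2)\in O\}>\delta$.*

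**Proof.** By compactness, $O$ contains the segment $w_1+w_2=\delta'$ for some $\delta'>\delta$. Take $W_1$ uniform. Set $W_2=\delta'-W_1$ if $W_1\le\delta'$, and $W_2=W_1$ otherwise. □

**Proposition A2.** *In both cases of Section 4, $g=-1/u'$ satisfies $g(0+)=0$ and $g'(\delta/2)=\gamma^*$. On $(0,1/4]$, the derivative $g'$ is positive, decreasing and convex, and $a\phi'(a)$ is nonincreasing.*

**Proof.** In the Hoeffding case, with $\ell=\ln(1/a)\ge\ln4$,
$$g=2a\sqrt{2n\ell},\qquad g'=\sqrt{2n}\,(2\ell^{1/2}-\ell^{-1/2}),$$
$$g'''=\frac{\sqrt{2n}}{a^2}\Big(\ell^{-1/2}-\frac34\ell^{-5/2}\Big)>0,\qquad\frac{ag'}g=1-\frac1{2\ell}.$$

In the Gaussian case, let $\varphi$ be the standard normal density. Then $g=\varphi(z_a)/\sigma$ and $g'=z_a/\sigma$, which is positive, decreasing and convex for $a<1/2$. Moreover,
$$\frac{ag'}g=\frac{az_a}{\varphi(z_a)}=\int_0^\infty e^{-t-t^2/(2z_a^2)}\,dt .$$

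In both cases $ag'/g$ is nonincreasing. Also $a/g$ is nondecreasing, because $g$ is concave and $g(0+)=0$. Hence $a\phi'=ag'/g-\gamma a/g$ is nonincreasing. □

**Proposition A3.** *Let $0<\gamma<\gamma^*$ and $k\ge2$. Then $\phi(0+)=-\infty$, and the map*
$$\Lambda(\alpha)=\big(\phi(\alpha_i)-\phi(\alpha_k)\big)_{i<k}$$
*is injective on the open simplex $\{\alpha\in(0,\delta)^k:\sum_i\alpha_i=\delta\}$.*

**Proof.** By (6) and Proposition A2, $a\phi'(a)$ is bounded below by a positive constant on $(0,\delta/2]$. This gives $\phi(0+)=-\infty$.

The open simplex is diffeomorphic to $\mathbb R^{k-1}$, so it suffices to check the hypotheses of Theorem A4. Near the boundary of the simplex, $\phi(\min_i\alpha_i)\to-\infty$ while $\phi(\max_i\alpha_i)$ stays bounded. Thus $\Lambda$ is proper.

Suppose that the derivative of $\Lambda$ is singular at $\alpha$. Then there are $v\ne0$ and $\kappa$ with $\sum_iv_i=0$ and $\phi'(\alpha_i)v_i=\kappa$ for all $i$. Relabel the indices so that $\alpha_1$ is the largest entry. For $j\ge2$ we have $\alpha_j\le\delta/2$, and so $\phi'(\alpha_j)>0$.

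If $\kappa=0$, then $v=0$. We may therefore take $\kappa=1$. Then $v_j>0$ for $j\ge2$ and $v_1<0$, which gives $\phi'(\alpha_1)<0$ and $\alpha_1>\delta/2$.

Let $b=\delta-\alpha_1=\sum_{j\ge2}\alpha_j<\delta/2$. Since $\alpha_j\phi'(\alpha_j)\ge b\,\phi'(b)>0$,
$$\frac1{|\phi'(\alpha_1)|}=\sum_{j\ge2}\frac1{\phi'(\alpha_j)}\le\sum_{j\ge2}\frac{\alpha_j}{b\,\phi'(b)}=\frac1{\phi'(b)}.$$

On the other hand, convexity of $g'$ gives $g'(b)+g'(\alpha_1)\ge2\gamma^*>2\gamma$. Hence $g'(b)-\gamma>\gamma-g'(\alpha_1)>0$. Since $g(b)\le g(\alpha_1)$, Equation (6) yields $\phi'(b)>|\phi'(\alpha_1)|$, a contradiction. □
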